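# The Swapping Problem on a Line with Surplus Objects: Two No-Drop Types Make It NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle of unit capacity has to rearrange objects of several types among $N$ nodes on a line, along a closed route of minimum length. Objects of some types may be dropped on the way, and the others may not. Anily, Gendreau, and Laporte gave a polynomial algorithm under the assumption that supply equals demand for every type. We study how far this assumption can be relaxed. If supply may exceed demand, with spare objects remaining in stores, the problem is strongly NP-hard, even when only two types are no-drop and no type has more than one spare object. With an unrestricted number of no-drop types, it is strongly NP-hard even when a single type has a surplus. If that surplus is $s$, the exponential time hypothesis excludes running time $f(s)N^{o(s)}$. Two no-drop types are necessary for strong NP-hardness unless NP = RP. For at most one no-drop type we give a randomized pseudopolynomial algorithm and a randomized fully polynomial approximation scheme, even when each node accepts an arbitrary list of types.

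## 1. Introduction.

Consider $N$ nodes along a track, each holding at most one object, and a vehicle that carries one object at a time. Objects of the same type are interchangeable. Those whose type is in a set $S_d$ may be set down at intermediate nodes and collected later. Those whose type is in $S_n$, the *no-drop* types, stay on board until they are delivered. The swapping problem asks for a shortest closed route from a depot that leaves every node with the type it requires.

The usual formulation is *balanced*: every object is needed somewhere, so the final state is known in advance. We allow surplus. Some nodes are *stores*, which hold an object and may end up either full or empty. The route must then also determine which stores to use.

This choice cannot be made on shipping distance alone. Put the depot at $0$, a single demand at $r\ge 3$, and stores at $1$ and $2r-2$. The store nearer to the demand gives a route of length $4r-4$, while the other gives $2r$.

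The swapping problem was introduced by Anily and Hassin (1992), who showed that it is NP-hard on general graphs. Atallah and Kosaraju (1988) solved it on a line and on a circle when each type has one object and either all objects or none may be dropped. Chen, Shi, and Xu (2024) extended their no-drop result to every track of fixed topology. The work closest to ours is that of Anily, Gendreau, and Laporte (1999), who gave an $O(N^2)$ algorithm for the line with repeated types and an arbitrary partition into $S_d$ and $S_n$. Anily and Pfeffer (2013) treated a vehicle of unlimited capacity on a line and on a circle.

The hardness results in this line of work require a richer track or a larger vehicle. On trees the problem is NP-hard without drops (Frederickson and Guan (1993)) and, when types are repeated, with drops (Anily, Gendreau, and Laporte (2011)). On a line the no-drop problem is NP-hard for capacity two (Guan (1998)). All these models are balanced. A choice among storage locations is known to make order picking hard in a warehouse with many aisles (Weidinger (2018)), but we know of no corresponding result for swapping on a line.

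We prove that, on a line and with unit capacity, surplus makes the problem strongly NP-hard as soon as there are two no-drop types (Theorem 4.1). One spare object per type is enough. A second reduction uses many no-drop types but only one type with surplus (Theorem 4.5). An instance with $s$ spare objects reduces to at most $N^s$ balanced instances, and this theorem shows that the linear dependence of the exponent on $s$ is unavoidable under the exponential time hypothesis (ETH).

In the other direction, suppose that $|S_n|\le1$. A randomized algorithm then finds an optimal route in time polynomial in $N$ and the length of the track, and there is a randomized fully polynomial approximation scheme (Theorem 5.2). For equally spaced nodes, the boundary between randomized polynomial time and NP-hardness therefore lies exactly between one and two no-drop types. We do not settle whether the case $|S_n|\le 1$ has an exact polynomial algorithm for coordinates written in binary, or whether randomization can be avoided.

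Section 2 fixes the notation, and section 3 relates routes to permutations. The lower bounds are proved in section 4, and the algorithm is given in section 5.

## 2. Notations and preliminaries.

The nodes $V=\{v_1,\dots,v_N\}$ lie at distinct integer points and are indexed from left to right. The depot is $v_D$, distance is denoted by $d$, and $W=d(v_1,v_N)$. A *gap* $e$ is the segment between two consecutive nodes, and $|e|$ is its length.

The set of types is the disjoint union $S=S_d\cup S_n$. The null type $0$ stands for the absence of an object. Node $v$ initially holds type $a_v\in S\cup\{0\}$ and has a list $L_v\subseteq S\cup\{0\}$ of acceptable final types.

**Definition 2.1.** A *route* is a sequence of moves across gaps and of loadings and unloadings at nodes. The vehicle starts and ends empty at the depot and carries at most one object. A node may temporarily hold several objects. The route is *feasible* if

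- each object of a no-drop type is loaded at most once, and
- each node $v$ ends with at most one object, and its final type $b_v$ belongs to $L_v$.

We call $b=(b_v)$ the *final state*. We consider only instances that have a feasible route.

**Definition 2.2.** A node is *ordinary* if $L_v=\{b_v\}$, and it is then written as the pair $(a_v,b_v)$. It is a *store* of type $i\in S$ if $a_v=i$ and $L_v=\{i,0\}$. In the *swapping problem with surplus*, every node is ordinary or a store. The *surplus* of type $i\in S$ is the number of objects of that type minus the number of ordinary nodes that require it.

Thus the surplus of a type is the number of its stores that end up full. The balanced problem is the case without stores. Our lower bounds use only ordinary nodes and stores, while our algorithm allows arbitrary lists.

Given a final state, the *flow* of type $i\in S\cup\{0\}$ across a gap $e$ is

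$$F_i(e)=|\{v\text{ left of }e: a_v=i\}|-|\{v\text{ left of }e: b_v=i\}|.$$

Let $\Phi_i=\sum_e|e|\,|F_i(e)|$ and $\Phi=\sum_{i\in S\cup\{0\}}\Phi_i$. Match the nodes with $a_v=i$ to the nodes with $b_v=i$ in left-to-right order. Exactly $|F_i(e)|$ matched pairs straddle $e$. They all point right if $F_i(e)>0$ and left if $F_i(e)<0$. Hence $\Phi_i$ is the length of this *ordered matching*.

To describe routes by permutations, we give each node $v$ three *tokens*. Token $[v,0]$ has type $a_v$ and list $L_v$. The *blanks* $[v,1]$ and $[v,2]$ have type $0$ and list $\{0\}$. Blanks serve to represent additional empty travel and to subdivide it.

**Definition 2.3.** A *plan* on $U\subseteq V$ is a permutation $\sigma$ of the tokens at the nodes of $U$ such that the type of each token $t$ is in the list of $\sigma(t)$. The *arc* $t\to\sigma(t)$ has the type of $t$, and its length is the distance between the two nodes. The *cost* $c(\sigma)$ is the total length of the arcs. A plan is *monotone* if, for each $i\in S$, it preserves the left-to-right order of the tokens of type $i$.

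**Definition 2.4.** An interval of consecutive nodes is *rooted* if it contains the depot. A rooted interval is *sufficient* if $a_v\in L_v$ for every node $v$ outside it. An interval is *closed* under $\sigma$ if $\sigma$ maps the tokens at its nodes onto themselves. A plan on a rooted interval $J$ is *connected* if no rooted interval properly contained in $J$ is closed.

**Definition 2.5.** An arc is *open* if its type is in $S_d\cup\{0\}$. A cycle of a plan *exposes* a node $v$ if it has a token at $v$ or an open arc passing over $v$. The *reached* cycles are defined recursively: a cycle is reached if it has a token at the depot or at a node exposed by a reached cycle.

## 3. Structural properties of feasible routes.

The first two lemmas restate, in the form we need, the counting and patching arguments of Atallah and Kosaraju (1988) and Anily, Gendreau, and Laporte (1999). An empty vehicle is said to carry type $0$.

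**Lemma 3.1.** *A feasible route crosses each gap $e$ exactly $\sum_i|F_i(e)|+2\kappa(e)$ times, where $\kappa(e)$ is a nonnegative integer. If $\kappa(e)=0$, then type $i$ is carried across $e$ to the right only if $F_i(e)>0$, and to the left only if $F_i(e)<0$.*

*Proof.* For $i\in S$, the number of rightward crossings with type $i$ minus the number of leftward ones is $F_i(e)$, by conservation of objects. The same then holds for $i=0$, because the route is closed and $\sum_iF_i(e)=0$. The number of crossings with type $i$ is therefore $|F_i(e)|$ plus twice the smaller of the two directional counts. Sum over $i$. ∎

We call $e$ *tight* if $\kappa(e)=0$. Every feasible route has length at least the value $\Phi$ of its final state, with equality exactly when all gaps are tight.

**Lemma 3.2.** *Let $\sigma$ be a plan on a sufficient interval. If all its cycles of positive length are reached, then a feasible route of length $c(\sigma)$ can be constructed in polynomial time.*

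*Proof.* To execute an arc of positive length, the empty vehicle loads the object represented by the tail token, if there is one, drives to the head, and unloads. An arc of length zero requires no action. A cycle can be executed starting from any of its tokens.

Start with the route that stays at the depot, and insert the reached cycles in the order in which Definition 2.5 produces them. The next cycle has a token at a node $v$ that is the depot or is exposed by an earlier cycle. At some moment of the current route, the vehicle is at $v$ and is empty or carries a droppable object. At that moment, unload the object if there is one, execute the new cycle, and reload the object.

Each object travels only along its own arc, and only open arcs are interrupted. Blanks receive no objects. Thus a node $v$ of the interval ends with the type of $\sigma^{-1}([v,0])$, which is in $L_v$. The nodes outside the interval need no service. ∎

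**Lemma 3.3.** *The nodes visited by a feasible route form a sufficient interval $J$. From the route one can construct in polynomial time a connected monotone plan on $J$ whose cost is at most the length of the route.*

*Proof.* Nodes outside $J$ have $a_v=b_v$. So $J$ is sufficient, and these nodes contribute nothing to the flows.

Let $T$ consist of the tokens $[v,0]$ and $[v,1]$ with $v\in J$, ordered by position and then by the second index. Assign the final type $b_v$ to $[v,0]$ and the final type $0$ to $[v,1]$. For each $i\in S\cup\{0\}$, let $\sigma$ map the $r$th token of $T$ of type $i$ to the $r$th token of $T$ of final type $i$. Exactly $|F_i(e)|$ of these arcs cross $e$, all in the direction given by the sign of $F_i(e)$.

For each maximal run of consecutive nontight gaps, with nodes $v_l,\dots,v_r$, add the cycle

$$[v_l,2]\to[v_{l+1},2]\to\cdots\to[v_r,2]\to[v_l,2].$$

Fix the remaining tokens. The resulting plan is monotone. Its cost is $\Phi$ plus twice the length of the nontight gaps, which is at most the length of the route by Lemma 3.1.

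Suppose that a rooted interval $I\subsetneq J$ is closed. Consider the first time the vehicle leaves $I$. By symmetry, assume that it crosses a gap $e$ to the right, carrying type $i$. The gap is tight, since otherwise one of the added cycles would have tokens both inside and outside $I$. Hence $F_i(e)>0$, and some arc $t\to\sigma(t)$ of type $i$, with $t\in T$, crosses $e$ to the right. Since $I$ is closed, $t$ lies to the left of $I$.

There is also a token $t'\in T$ of type $i$ inside $I$. If $i=0$, take $[v_D,1]$. Otherwise take the token of the object being carried, which originates in $I$ because the vehicle has not left $I$ before. Now $t<t'$, whereas $\sigma(t')$ lies in $I$ and so $\sigma(t')<\sigma(t)$. This contradicts the construction of $\sigma$. ∎

**Theorem 3.4.** *If $|S_n|\le1$, the length of an optimal route equals the minimum cost of a connected plan on a sufficient interval. Any such plan can be converted in polynomial time into a feasible route of length at most its cost.*

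*Proof.* By Lemma 3.3, it suffices to prove the second statement. Let $\sigma$ be a connected plan on a sufficient interval $J$. Assume first that $S_n=\emptyset$ or that $\sigma$ is monotone.

We claim that each cycle exposes all nodes between its leftmost and rightmost tokens. If such a node has no token of the cycle, the cycle passes over it once to the right and once to the left. In a monotone plan these two arcs cannot have the same type $i\in S$. Under either assumption, one of them is therefore open.

It follows that the nodes exposed by reached cycles form a rooted interval $I$. Every token in $I$ belongs to a reached cycle, and all tokens of that cycle lie in $I$. So $I$ is closed, and hence $I=J$. All cycles are reached, and Lemma 3.2 applies.

In the remaining case, temporarily regard all types as droppable. The argument above gives a route of length $c(\sigma)$, and Lemma 3.3 turns it into a connected monotone plan, on a sufficient interval, of no greater cost. Restore $S_n$ and apply the argument to this plan. ∎

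In particular, forbidding drops for a single type never lengthens the optimal route.

## 4. Lower bounds for the linear track with surplus.

With two no-drop types, the vehicle can travel over a stretch of track and back without being able to work inside it. The first reduction uses such trips to lead the vehicle through the clauses of a formula, one after another.

**Theorem 4.1.** *The swapping problem with surplus on a line is strongly NP-hard, even when*

(a) *there are exactly two no-drop types, and neither has a store;*

(b) *every type has at most two stores and surplus at most one; and*

(c) *the depot is the leftmost node and $W=O(N^2)$.*

*Under the ETH, these instances cannot be solved in time $2^{o(N)}$.*

We reduce from 3-SAT with variables $\xi_1,\dots,\xi_n$ and $k\ge1$ clauses, each on three distinct variables. The no-drop types are $A$ and $B$. The droppable types are $C,E_1,E_2,E_3$, and $P_i,Q_i$ for $i=1,\dots,n$.

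**CONSTRUCTION OF THE INSTANCE.**

*Step 1 (the core).* The core occupies consecutive integer points $1,\dots,H$. It contains one block per clause, in order. Some of its nodes are called *$i$-switches*, where $i$ is the index of a variable. If clause $j$ uses $\xi_\alpha,\xi_\beta,\xi_\gamma$, then block $j$ is

$$\underbrace{\alpha\ \beta\ \alpha\ \gamma\ \alpha\ \beta\ \alpha}_{\text{left wall}}\quad u_j\quad(\text{middle switches})\quad w_j\quad g_j\quad\underbrace{\alpha\ \beta\ \alpha\ \gamma\ \alpha\ \beta\ \alpha}_{\text{right wall}},$$

where a letter $i$ in a wall denotes an $i$-switch. For each $i\in\{\alpha,\beta,\gamma\}$ there are one or two middle $i$-switches. Their number is chosen so that the total number of $i$-switches to the left of $g_j$ is odd if $\xi_i$ occurs positively in clause $j$, and even if it occurs negated.

After the last block, append one $i$-switch for each $i$ whose number of switches is even. Every variable now has an odd number of switches. The $r$th $i$-switch from the left is the ordinary node $(Q_i,P_i)$ if $r$ is odd, and $(P_i,Q_i)$ if $r$ is even.

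*Step 2 (the stores).* Fix $i$, let $x_1<\dots<x_h$ be the positions of the $i$-switches, and put

$$\tau_i=x_1-x_2+\cdots+x_h\in[1,H].$$

Place two *terminals*, both ordinary nodes $(0,Q_i)$, at $x_0=-4iH$ and $x_{h+1}=4iH+2\tau_i$. At distance $1$ from each terminal, place a store of type $P_i$ on the side facing the core and a store of type $Q_i$ on the other side.

*Step 3 (the triangles).* Place the depot $g_0$ at $-4nH-3$, a node $z'$ at $-4nH-2$, and a node $z$ at $(4n+2)H+2$. Set

$$g_{j-1}=(A,B),\qquad u_j=(C,A),\qquad w_j=(B,C)\qquad(1\le j\le k),$$

$$g_k=(E_1,E_3),\qquad z=(E_2,E_1),\qquad z'=(E_3,E_2).$$

The ordered matchings of the types in Step 3 form $k+1$ triangles:

$$T_j:\ g_{j-1}\xrightarrow{A}u_j\xrightarrow{C}w_j\xrightarrow{B}g_{j-1}\quad(1\le j\le k),\qquad T_{k+1}:\ g_k\xrightarrow{E_1}z\xrightarrow{E_2}z'\xrightarrow{E_3}g_k.$$

Let $\Theta$ be their total length. For $0\le r\le h$, call $[x_r,x_{r+1}]$ the $r$th *link* of variable $i$. The even links have total length $\tau_i-x_0$, and the odd links have total length $x_{h+1}-\tau_i$. Both totals equal $\lambda_i=4iH+\tau_i$. The threshold of the reduction is

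$$\Lambda=\Theta+2\sum_{i=1}^n\lambda_i+2n.$$

**Lemma 4.2.** *Every final state has $\Phi\ge\Lambda$. Equality holds if and only if, for each $i$, the emptied stores of types $P_i$ and $Q_i$ are either*

- *the left $P_i$-store and the right $Q_i$-store, in which case we set $\xi_i=0$; or*
- *the right $P_i$-store and the left $Q_i$-store, in which case we set $\xi_i=1$.*

*Proof.* Each of $P_i$ and $Q_i$ has two stores and surplus one, so exactly one store of each is emptied. The nonzero flows of that type are as follows.

| Emptied store | Flow | Where the flow is nonzero |
|---|---|---|
| left $P_i$ | $+1$ | the even links, except $[x_0,x_0+1]$ |
| right $P_i$ | $-1$ | the odd links, except $[x_{h+1}-1,x_{h+1}]$ |
| left $Q_i$ | $+1$ | the odd links and $[x_0-1,x_0]$ |
| right $Q_i$ | $-1$ | the even links and $[x_{h+1},x_{h+1}+1]$ |

In every case $\Phi_{P_i}+\Phi_{Q_i}=2\lambda_i$. The types of Step 3 contribute $\Theta$.

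Finally, $\Phi_0$ is the length of the ordered matching between the $2n$ terminals and the $2n$ emptied stores. The only stores within distance $1$ of a terminal are its own two. So $\Phi_0\ge2n$, with equality exactly when one store is emptied beside each terminal. This gives the two stated options. ∎

In a final state with $\Phi=\Lambda$, call the $r$th link of variable $i$ *active* if $r\equiv\xi_i\pmod 2$. The table and Step 1 give two facts.

(i) On a gap with at least one end in the core, $F_0$ vanishes. The flows of $P_i$ and $Q_i$ also vanish there, unless the gap lies in an active link of variable $i$.

(ii) For a variable of clause $j$, the link containing $w_j$ and $g_j$ is active if and only if the corresponding literal is true.

**Lemma 4.3.** *If the formula is satisfiable, there is a feasible route of length $\Lambda$.*

*Proof.* Take the final state of a satisfying assignment. Form a plan on $V$ from the following cycles on the tokens $[v,0]$, and fix all other tokens.

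- The triangles $T_1,\dots,T_{k+1}$.
- For each active link between two switches, the cycle that exchanges their objects.
- For each terminal of variable $i$ whose link is active, the cycle from the terminal to its $P_i$-store, then to the nearest $i$-switch, and back.
- For each terminal of variable $i$ whose link is inactive, the cycle from the terminal to its $Q_i$-store and back.

The cost of this plan is $\Lambda$.

The triangle $T_1$ contains the depot. Suppose that $T_j$ is reached, where $j\le k$. Its open arc of type $C$ exposes all middle switches of block $j$. Let $\xi_i$ be a variable whose literal in clause $j$ is true. By (ii), the link from the last middle $i$-switch to the first $i$-switch of the right wall is active. Its cycle is reached and exposes $g_j$, so $T_{j+1}$ is reached.

By induction $T_{k+1}$ is reached. Its arc from $z$ to $z'$ exposes every node other than the depot. All cycles are therefore reached, and Lemma 3.2 applies. ∎

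**Lemma 4.4.** *If there is a feasible route of length at most $\Lambda$, the formula is satisfiable.*

*Proof.* By Lemmas 3.1 and 4.2, all gaps are tight and the final state defines an assignment. Suppose that it falsifies clause $p$. We show that the vehicle never serves $g_p$.

For $j\le p$, call a gap *quiet for $j$* if it lies in no active link of the three variables of clause $j$. Passing an $i$-switch changes the activity of variable $i$ and of no other variable. The word $\alpha\beta\alpha\gamma\alpha\beta\alpha$ is the sequence of changes in the three-bit Gray code. Hence the eight gaps incident with the nodes of a wall show all eight patterns of activity, and one of them is quiet.

Define disjoint intervals $I_0,\dots,I_p$ as follows.

- $I_0=\{g_0\}$.
- For $1\le j<p$, $I_j$ consists of the nodes between the quiet gaps of the two walls of block $j$.
- $I_p$ consists of the nodes between the quiet gap of the left wall of block $p$ and the gap $w_pg_p$. The latter gap is quiet by (ii).

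Their union $R$ contains $g_0,\dots,g_{p-1}$ and all $u_j,w_j$ with $j\le p$. It does not contain $g_p$.

For $j\ge1$, a droppable object that originates in $I_j$ has type $C$, or type $P_i$ or $Q_i$ for a variable of clause $j$. The flow of $C$ is confined to the segments $[u_l,w_l]$. Together with (i), this shows that the flows of these types and of type $0$ vanish on both gaps bounding $I_j$. No droppable object originates in $I_0$, and $F_0$ vanishes on the gap bounding it. Tightness now gives, for $0\le j\le p$:

$(*)$ The vehicle never leaves $I_j$ empty, and no droppable object originating in $I_j$ ever leaves $I_j$.

The node $g_p$ must give up its object, so there is a first loading or unloading outside $R$. It cannot be a loading. The vehicle would have been empty since the preceding unloading or since the start, when it was in $R$, and this contradicts $(*)$.

So it is an unloading. The object was first loaded earlier, and hence originates in $R$. By $(*)$ its type is $A$ or $B$, so it is being unloaded at its final destination. By tightness, it has crossed only gaps on which the flow of its type is nonzero.

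- An object of type $A$ from $g_{j-1}$, where $j\le p$, is thus confined to $[g_{j-1},u_j]$. There only $u_j$ accepts it.
- An object of type $B$ from $w_j$, where $j\le p$, is confined to $[g_{j-1},w_j]$. There only $g_{j-1}$ accepts it.

Both destinations are in $R$, a contradiction. ∎

*Proof of Theorem 4.1.* The construction takes polynomial time and satisfies (a)–(c), with $N=\Theta(n+k)$ and $W=O(nH)$. Lemmas 4.3 and 4.4 establish strong NP-hardness. Under the ETH, 3-SAT cannot be solved in time $2^{o(n+k)}$ (Impagliazzo, Paturi, and Zane (2001)). Requiring three distinct variables per clause increases $n+k$ by only a constant factor, and the last assertion follows. ∎

The reduction above uses many types with surplus. If the number of no-drop types is unrestricted, one such type suffices.

**Theorem 4.5.** *The swapping problem with surplus on a line is strongly NP-hard when all stores have the same type $P$ and every other type consists of one no-drop object. Under the ETH, these instances cannot be solved in time $f(s)N^{o(s)}$ for any computable $f$, where $s$ is the surplus of $P$. Both statements hold whether or not $P$ is droppable.*

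*Proof.* We reduce from the problem of deciding whether a graph $G$ on the vertices $1,\dots,n$ has an independent set of size $s$, where $2\le s\le n$. This problem is NP-hard, and under the ETH it cannot be solved in time $f(s)n^{o(s)}$ (Chen, Huang, Kanj, and Xia (2006)).

Put $\rho=sn+2$ and lay out $s$ *rows*, one after another, at distance $\rho$ from each other. Row $i$ consists of stores $p_{i,1},\dots,p_{i,n}$ of type $P$, alternating with $n-1$ demand nodes $(0,P)$ at spacing $\rho$. The surplus of $P$ is $s$. A *slot* is the segment between a store and a neighboring demand node of its row. Two stores $p_{i,u}$ and $p_{j,v}$ *conflict* if $i\ne j$ and either $u=v$ or $uv$ is an edge of $G$.

A *ring* is a cyclic sequence of at least two new nodes. Each holds the only object of a new no-drop type, and that object is required by the next node. Create a main ring consisting of the depot, placed just left of the first row, and one node inside every slot. For each conflicting pair, create a ring with one node inside each slot incident with either store. A slot receives fewer than $\rho$ nodes, so distinct integer positions are available. Both $N$ and $W$ are $O(s^2n^2)$.

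Let $\Lambda$ be the total length of the rings plus $2s(n-1)\rho$. In every final state $F_P=-F_0$, and $\Phi_0$ is the length of the ordered matching between the demand nodes and the emptied stores. Hence $\Phi\ge\Lambda$. Equality holds exactly when each demand node is matched to a neighboring store, that is, when each row has exactly one full store. In that case $F_P$ and $F_0$ vanish outside the slots of the matched pairs.

Suppose that $\{u_1,\dots,u_s\}$ is an independent set of size $s$. Leave the stores $p_{i,u_i}$ full. Form a plan from the rings and from one cycle for each matched slot. This cycle goes from the store to the demand node, then to a blank at the node of the main ring in the slot, and then back to the store. Fix all other tokens. The plan has cost $\Lambda$.

The main ring is reached, and so are the cycles of the matched slots. Their null arcs expose all nodes in those slots. Every conflicting pair contains an emptied store, so its ring is reached too. Lemma 3.2 gives a route of length $\Lambda$.

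Conversely, consider a feasible route of length at most $\Lambda$. All gaps are tight, and each row has one full store $p_{i,u_i}$. Suppose that two of these conflict, and consider the first loading or unloading at a node of their ring. The flows $F_0$ and $F_P$ vanish on both gaps incident with this node. So the vehicle arrives carrying a ring object, and the operation is an unloading. This object cannot be loaded again, so it is the one the node requires. It was therefore loaded earlier at another node of the same ring, a contradiction. Thus $u_1,\dots,u_s$ are distinct and independent. ∎

*Remark.* Inserting a node $(0,0)$ at each unoccupied integer point of the track changes neither the flows nor the arguments. Both NP-hardness results therefore hold for equally spaced nodes. Also, $\Lambda$ is a polynomially bounded integer in both reductions. Hence neither class of instances has a randomized pseudopolynomial algorithm or a randomized fully polynomial approximation scheme, unless NP = RP.

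## 5. The algorithm for at most one no-drop type.

In this section $|S_n|\le1$ and the lists are arbitrary. By Theorem 3.4, we need a cheapest connected plan. Without connectivity this would be an assignment problem. We enumerate all plans by a determinant and subtract the disconnected ones.

Random evaluation of determinants goes back to Lovász (1979); see Camerini, Galbiati, and Maffioli (1992) for its use with weights in the exponents. The subtraction is a weighted, two-sided form of the classical recurrence for indecomposable permutations (Comtet (1974)).

Give every ordered pair of tokens a nonnegative integer weight $\omega(t,t')$, and put $\omega(\sigma)=\sum_t\omega(t,\sigma(t))$. Let $X$ and $Y_{tt'}$ be indeterminates. Define a matrix $M$, indexed by tokens, by

$$M_{tt'}=\begin{cases}Y_{tt'}X^{\omega(t,t')}&\text{if the type of }t\text{ is in the list of }t',\\0&\text{otherwise.}\end{cases}$$

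For $U\subseteq V$, let $\Delta(U)$ be the principal minor of $M$ on the tokens at $U$, with $\Delta(\emptyset)=1$. For a rooted interval $J$, let

$$\Gamma(J)=\sum_{\sigma\text{ a connected plan on }J}\operatorname{sgn}(\sigma)\,X^{\omega(\sigma)}\prod_tY_{t\sigma(t)}.$$

**Lemma 5.1.** *For every rooted interval $J$,*

$$\Gamma(J)=\Delta(J)-\sum_{I}\Gamma(I)\,\Delta(J\setminus I),$$

*where $I$ ranges over the rooted intervals properly contained in $J$.*

*Proof.* The minor $\Delta(J)$ is the same sum as $\Gamma(J)$, taken over all plans on $J$. An intersection of closed rooted intervals is again a closed rooted interval. So each plan on $J$ has a unique smallest closed rooted interval. This interval equals $I$ if and only if the plan is the union of a connected plan on $I$ and an arbitrary plan on $J\setminus I$. Signs and monomials multiply under this union, so these plans contribute $\Gamma(I)\Delta(J\setminus I)$. Sum over all rooted intervals $I\subseteq J$ and isolate the term $I=J$. ∎

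The algorithm sets some of the $Y_{tt'}$ to zero as it proceeds. A *test* for $J$ replaces the remaining $Y_{tt'}$ by fresh independent uniform integers from $\{1,\dots,60N^5\}$. It then computes $\Gamma(I)\in\mathbb Z[X]$ by Lemma 5.1 for all rooted intervals $I\subseteq J$, in order of size, and returns $\Gamma(J)$.

**THE DETERMINANT ALGORITHM.**

*Step 0.* For each sufficient interval $J$, start with all indeterminates present and perform Steps 1–3 on the tokens at $J$.

*Step 1.* In the exact version, let $\omega(t,t')=d(t,t')$. In the approximate version with $0<\varepsilon\le1$, let $\ell$ be the length of $J$, put $\delta=\varepsilon\ell/(3N)$, and let $\omega(t,t')=\lceil d(t,t')/\delta\rceil$. If $\ell=0$, use zero weights.

*Step 2.* Run a test. If it returns zero, discard $J$. Otherwise let $\mu$ be the least exponent of $X$ with a nonzero coefficient.

*Step 3.* Consider the $Y_{tt'}$ in turn. Set the current one to zero and run a test. If the coefficient of $X^\mu$ is now zero, restore this indeterminate. At the end, if the remaining indeterminates are the arcs of a connected plan on $J$, record that plan.

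*Step 4.* Convert a recorded plan of least cost into a route by Theorem 3.4. Report failure if no plan was recorded.

**Theorem 5.2.** *Suppose that $|S_n|\le1$, and allow arbitrary lists. The exact version runs in time polynomial in the input size and $W$, and returns an optimal route with probability at least $1/2$. The approximate version runs in time polynomial in the input size and $1/\varepsilon$, and with probability at least $1/2$ returns a route within a factor $1+\varepsilon$ of optimal. Every returned route is feasible.*

*Proof.* Feasibility follows from the check in Step 3 and Theorem 3.4.

There are at most $N^2$ intervals $J$ and at most $9N^2+1$ tests for each, so there are at most $10N^4$ tests. A test uses $O(N^4)$ determinants of order at most $3N$ and $O(N^4)$ further operations on polynomials. Let $\Omega$ be the largest weight. Each $\Delta(U)$ and $\Gamma(I)$ has degree at most $3N\Omega$ in $X$. Its coefficients have $O(N\log N)$ bits, because each is a signed sum of at most $(3N)!$ products of at most $3N$ substituted integers. The determinants can be computed by evaluation and interpolation in time polynomial in $N$ and $\Omega$. We have $\Omega\le W$ in the exact version and $\Omega\le\lceil3N/\varepsilon\rceil$ in the approximate one, which gives the running times.

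Distinct plans have distinct monomials in the $Y_{tt'}$. So, before the random substitution, the coefficient of $X^r$ in $\Gamma(J)$ is a nonzero polynomial exactly when some connected plan of weight $r$ avoids the deleted indeterminates. This polynomial has degree at most $3N$.

A nonzero polynomial of degree at most $q$ vanishes with probability at most $q/K$ when its variables are drawn independently and uniformly from a set of size $K$ (Schwartz (1980), Zippel (1979)). Only one coefficient matters in each test: the lowest nonzero one in Step 2, and that of $X^\mu$ in Step 3. Each test therefore errs with probability at most $1/(20N^4)$. With probability at least $1/2$, none errs, and we assume this from now on.

Step 2 then discards exactly the intervals that have no connected plan. For the others, $\mu$ is the minimum weight of a connected plan. At least one plan of weight $\mu$ survives throughout Step 3, and an indeterminate is restored only if every surviving plan of that weight uses it. Hence the indeterminates remaining at the end are exactly the arcs of one such plan. By Theorem 3.4, the exact version returns an optimal route.

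For the approximate version, fix $J$ with $\ell>0$; the case $\ell=0$ is trivial. Let $\sigma$ be the recorded plan, and let $\sigma^*$ be a cheapest connected plan on $J$. Some arc of $\sigma^*$ crosses each gap of $J$, since otherwise the side containing the depot would be closed. Thus $c(\sigma^*)\ge\ell$. As a plan has at most $3N$ arcs,

$$c(\sigma)\le\delta\,\omega(\sigma)\le\delta\,\omega(\sigma^*)\le c(\sigma^*)+3N\delta\le(1+\varepsilon)\,c(\sigma^*).$$

Minimizing over $J$ and applying Theorem 3.4 completes the proof. ∎
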